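# Extended Markov Ratio Decision Processes on Planar Grid Worlds of Fixed Height Are Solvable in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact planning in Extended Markov Ratio Decision Processes (EMRDPs), which maximize expected reward divided by a power $\omega$ of expected risk. The known algorithm walks along the reward–risk frontier, and its running time bound requires monotone risk. We remove this requirement for Grid Worlds of fixed height and arbitrary length $w$, with non-crossing moves and a fixed number of random-jump distributions. With $k$ actions, the frontier has at most $(2k)^{\mathrm{polylog}\,w}$ vertices. This holds for all rewards, risks and transition probabilities, in the discounted and expected average models. Consequently, irreducible EMRDPs with positive reward and risk on these grids are solved exactly in quasi-polynomially many arithmetic operations. The degree of the polylogarithm is a very large constant. We also show that height two already allows $w^{\Omega(\log w)}$ vertices, and that letting diagonal moves cross makes the problem NP-hard for every fixed rational $\omega\in(0,1)$.

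## 1 Introduction

Many risk-aware objectives for Markov Decision Processes (MDPs) are nonlinear functions of a few expected values. [Zadorojniy *et al.*, 2023] introduced one such model, the EMRDP, and solved it by visiting every vertex of the reward–risk frontier. They showed that the walk is short when the actions are ordered by risk, uniformly over states and policies. They left its length open otherwise.

Their benchmark is a Grid World, where no such order should be expected: whether moving left is riskier than moving right depends on the cell and on the rest of the policy. We ask whether the geometry of the environment can replace the assumption on risk.

### 1.1 Contribution

We prove that it can, at a quasi-polynomial cost. On a planar Grid World of fixed height with a fixed number of jump distributions, the trade-off polytope of any fixed number of criteria has quasi-polynomially many vertices (Theorem 2). The bound does not depend on any number in the input. It yields an exact algorithm for irreducible EMRDPs with positive reward and risk (Theorem 3).

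Planarity enters through one fact: the difference of two optimal value functions changes sign only a bounded number of times along the top row. Our main tool is a counting theorem that converts such a bound on sign changes into a bound on the number of policies (Theorem 1).

At height two, the number of vertices can already be superpolynomial (Theorem 4). If both diagonals of a square are allowed, it can be exponential and the problem is NP-hard (Theorem 5). So narrowness without planarity is not enough.

### 1.2 Related Work

The frontier walk is the shadow-vertex method. [Zadorojniy *et al.*, 2009] and [Even and Zadorojniy, 2012] analyzed it for controlled queues with a monotone auxiliary cost. Other exact frontier algorithms take one iteration per vertex [Li *et al.*, 2024], and the worst-case bound of [Xia and Ma, 2023] for steady-state mean–variance optimization is exponential. To our knowledge, no subexponential bound has been published for stochastic grids of height two or more.

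For shortest paths, the two-criteria frontier has $n^{O(\log n)}$ vertices [Gusfield, 1980]. This is tight [Carstensen, 1983; Mulmuley and Shah, 2001], even in planar graphs [Gajjar and Radhakrishnan, 2019], and [Etessami *et al.*, 2008] transferred the lower bound to MDPs. Gusfield's proof splits a path at a single state, whereas an MDP spreads its probability over a whole separator. For general polytopes, exponential shadows occur even with sparse constraints [Gärtner *et al.*, 2013], and nonconvex objectives of low rank are NP-hard [Pardalos and Vavasis, 1991; Matsui, 1996].

We borrow several ideas. Lemma 1 uses halving in the manner of Gusfield. Lemma 3 is a Borsuk–Ulam type argument. Lemma 4 adapts the $K_{3,3}$ argument for nodal domains of [van der Holst, 1995]. Theorem 4 combines the Carstensen recursion with the register technique of [Ben-Or and Cleve, 1992].

**Organization.** Background is in §2 and the model in §3. The counting theorem is proved in §4 and applied in §5. Lower bounds appear in §6.

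## 2 Background

An MDP has $n$ states, $k$ actions and an initial distribution. A stationary policy $\pi$ has a normalized occupation measure $\rho^\pi$, either discounted by $\beta\in(0,1)$ or averaged over time. A *criterion* is a function $\pi\mapsto c^\top\rho^\pi$. The *trade-off polytope* of $p$ criteria is the convex hull in $\mathbb R^p$ of their values over deterministic policies.

An EMRDP has criteria $\mathfrak r(\pi)=r^\top\rho^\pi$ and $\mathfrak d(\pi)=d^\top\rho^\pi$, and maximizes $\mathfrak r(\pi)/\mathfrak d^\omega(\pi)$, where $\omega\in(0,1]$. Its *frontier* is the upper boundary of the trade-off polygon of $(\mathfrak d,\mathfrak r)$. Let $\mathrm{LP}(\alpha)$ be the problem of maximizing $\mathfrak r$ over occupation measures with $\mathfrak d=\alpha$.

**Assumption 1** (Irreducibility). *The Markov chain of each deterministic policy is irreducible.*

**Assumption 2** (Positiveness). *Each policy has $\mathfrak r(\pi)>0$ and $\mathfrak d(\pi)>0$.*

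The *frontier walk* starts from a deterministic policy of minimum risk and, subject to that, maximum reward. It repeatedly changes one action. Among the changes that increase risk, it picks the one with the largest reward change per unit of risk.

**Proposition 1** (Proposition 3 and Theorem 1 of [Zadorojniy *et al.*, 2023]). *Under Assumptions 1–2, the EMRDP optimum is attained at a vertex of the frontier. Under Assumption 1, if $\mathrm{LP}(\mathfrak d(\pi))$ has a unique optimum for every deterministic $\pi$, the frontier walk visits exactly the deterministic policies that are optimal at their own risk level.*

We also use Ramsey's theorem for hypergraphs and the following result.

**Proposition 2** ([Alon *et al.*, 2005]). *For every $t$ there is $\delta>0$ with the following property. Consider a graph on $N$ points of $\mathbb R^t$ whose adjacency is a Boolean combination of at most $t$ polynomial inequalities, of degree at most $t$, in the two endpoints. It has a clique or an independent set of size at least $N^\delta$.*

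Logarithms are in base two, and $[w]=\{1,\dots,w\}$.

## 3 Planar Grid Worlds

Let $G$ be the grid with $h$ rows and $w$ columns, together with at most one diagonal in each unit square. A *planar Grid World of height $h$ with $f$ jumps* is an MDP on the vertices of $G$ with transitions

$$P(\cdot\mid s,a)=L(\cdot\mid s,a)+\sum_{i=1}^f\alpha_i(s,a)\,\nu_i. \tag{1}$$

Here $L(\cdot\mid s,a)\ge0$ is supported on $s$ and its neighbors, $\alpha_i(s,a)\ge0$, and $\nu_1,\dots,\nu_f$ are arbitrary distributions on states. Probabilities may be zero, so walls and one-way passages are allowed.

A grid in which a failed move sends the agent to a random cell, as in [Zadorojniy *et al.*, 2023], has $f=1$. Controlled queues have $h=1$. Two queues in tandem, one with a buffer of fixed size, also fit the model: transfers between them are the diagonal moves.

## 4 A General Counting Bound

### 4.1 Tame Families

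Consider a finite family in which each member has a vector $(\theta,y)\in\mathbb R^m\times\mathbb R^w$ and a word in $[K]^w$. The words are pairwise distinct. For an interval $I\subseteq[w]$, an *$I$-class* is a maximal set of members whose words agree on $I$.

A vector $y$ *alternates* on positions $t_1<\dots<t_q$ if the numbers $(-1)^iy(t_i)$ are all nonnegative or all nonpositive. In particular, it alternates on any $q$ of its zeros.

The family is *$q$-tame* if the following holds for every interval $I$ and all distinct $I$-classes $A,B$: no point of $\operatorname{conv}A-\operatorname{conv}B$ has $\theta=0$ and alternates on $q$ positions of $I$.

We show that a large tame family contains a high-dimensional cube with homogeneous sign patterns, and then that such cubes have bounded dimension.

### 4.2 Extracting a Cube

**Lemma 1.** *Let $N$ linearly ordered objects carry words that are distinct on an interval $I\subseteq[w]$. Let $M$ be the maximum, over subintervals $J\subseteq I$ and cuts of the order into two segments, of the number of $J$-words occurring on both sides of the cut. Then $N\le K(2M+2)^{\lceil\log w\rceil}$.*

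*Proof.* Let $N(J)$ count the $J$-words. The *span* of a $J$-word is the shortest segment containing all objects that carry it. An object lies in at most $M+1$ spans: that of its own word, and those crossing the cut just before it.

Split $J$ into halves $J_1,J_2$. A $J$-word is a pair of half-words whose spans meet, so one span contains the first object of the other. Hence $N(J)\le(M+1)(N(J_1)+N(J_2))$. Finally, $N(J)\le K$ when $|J|=1$. □

Write $\Theta$ for the set of $m$ coordinates of $\theta$.

**Lemma 2.** *For all $m$ and $R$ there is $C$ such that a $q$-tame family with more than $(2K)^{C\log^R(2w)}$ members yields column vectors $D_\eta$, $\eta\in\{\pm\}^R$, with rows $\Theta\cup[R]$ and the following properties.*

*(a) $D_{-\eta}=-D_\eta$. A matrix of columns $D_\eta$, for distinct strings with the same last sign, has no zero minor.*

*(b) Fix $b\in[R]$ and $s\in\{\pm\}$. Consider the matrix with rows $\Theta\cup[b]$ and columns $D_{(\alpha,s,\gamma)}$, $\alpha\in\{\pm\}^{b-1}$. The signs of its minors do not depend on $\gamma$.*

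*(c) Let $0\le a<R$, and let the strings in $U$ agree after position $a$. No convex combination of the $D_\eta$, $\eta\in U$, is zero on $\Theta$ and alternates on $q$ rows of $(a,R]$.*

*Proof.* Tameness says that finitely many compact sets avoid closed sets, so it survives small perturbations. We may therefore assume that all coordinates of all members are algebraically independent.

A *$b$-cube* is an injective map from $\{\pm\}^b$ to the family. We build intervals $[w]=I_0\supseteq I_1\supseteq\cdots$ and collections $\mathcal X_b$ of $b$-cubes. Each cube of $\mathcal X_b$ lies in one $I_b$-class, and different cubes lie in different classes. The collection $\mathcal X_0$ is the family itself.

At stage $b\le R$, stop if $|\mathcal X_{b-1}|\le K^R$. Otherwise $|I_{b-1}|>R$, and we mark the position $t_b=\min I_{b-1}+b\in I_{b-1}$. The marked positions are strictly increasing.

Order $\mathcal X_{b-1}$ arbitrarily. For cubes $x<x'$, form the matrix with columns $x'(\alpha)-x(-\alpha)$ and rows $\Theta,t_1,\dots,t_b$. Encode each cube by these coordinates of its members and by its rank in the order. Applying Proposition 2 once per minor gives a subcollection of size at least $|\mathcal X_{b-1}|^\delta$ in which each minor has one sign over all pairs $x<x'$. Here $\delta>0$ depends only on $m$ and $R$.

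Apply Lemma 1 to this subcollection, and take an interval $I_b$ and a cut attaining $M$. For each $I_b$-word occurring on both sides, choose a cube $x$ before the cut and a cube $x'$ after it. Join them into the $b$-cube $(\alpha,-)\mapsto x(\alpha)$, $(\alpha,+)\mapsto x'(\alpha)$. These cubes form $\mathcal X_b$, and

$$|\mathcal X_{b-1}|^\delta\le K(2|\mathcal X_b|+2)^{\lceil\log w\rceil}.$$

If $|\mathcal X_b|\le K^R$ for some $b\le R$, iterating this inequality gives $\log|\mathcal X_0|=O(\log^R(2w)\log 2K)$. For large $C$ we therefore obtain an $R$-cube $x$.

Put $D_\eta=x(\eta)-x(-\eta)$, with row $b$ denoting coordinate $t_b$. Algebraic independence gives (a). For (b) with $s=+$, the subcubes with suffixes $(+,\gamma)$ and $(-,-\gamma)$ lie after and before the cut of stage $b$, whatever $\gamma$ is. The case $s=-$ follows by negation.

For (c), the points $x(\eta)$, $\eta\in U$, lie in one cube of $\mathcal X_a$, and the points $x(-\eta)$ lie in another. They thus belong to distinct $I_a$-classes. Since $t_b\in I_a$ for $b>a$, tameness applies. □

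### 4.3 Bounding the Dimension of the Cube

**Lemma 3.** *For all $m$ and $q$ there is $R$ such that no vectors satisfy (a)–(c).*

*Proof.* Suppose they exist for a large $R$. We construct a convex combination that is zero on $\Theta$ and on $q$ further rows, contrary to (c).

*Simplices.* Let $U$ be a set of strings with the same last sign, and let $S$ be a set of rows. Say that $U$ *vanishes on $S$* if some convex combination of its vectors is zero on $S$. A minimal such set is an *$S$-simplex*.

By (a), an $S$-simplex has $|S|+1$ elements, and its combination $z(U,S)$ is unique and nonzero in every other row. Fix an order on strings, and order rows with $\Theta$ first. If $U'$ is $U$ with one string deleted and $t\notin S$, then

$$\det(U;S\cup\{t\})=\pm\,c\,\det(U';S)\,z_t(U,S),\qquad c>0. \tag{2}$$

To see this, replace the deleted column by $z$ and expand along it. The sign $\pm$ depends only on the positions of the deleted column and of row $t$.

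By Cramer's rule and (2), the signs of the minors on $S\cup\{t\}$ determine whether $U$ is an $S$-simplex, and also the sign of $z_t$. Moreover, the convex weights that give zero on $S$ form a polytope whose vertices are the $S$-simplices. Hence:

(∗) A set vanishes on $S\cup\{t\}$ if and only if it contains two $S$-simplices with opposite signs in row $t$.

*Reflection.* Given $0=a_0<a_1<\dots<a_j<R$, let $O_j(\eta)$ consist of the $2^j$ strings obtained from $\eta$ by negating any of the segments $(a_{i-1},a_i]$. Let $a_j<b<R$, and let $\eta'$ be $\eta$ with $(a_j,b]$ negated. For $S\cup\{t\}\subseteq\Theta\cup[b]$ we have:

(∗∗) If $O_j(\eta)$ contains an $S$-simplex, then $O_j(\eta')$ contains an $S$-simplex with the opposite sign in row $t$.

Indeed, $O_j(-\eta)$ contains one by (a). The set $O_j(\eta')$ differs from $O_j(-\eta)$ only in the common suffix after position $b$, so (b) applies.

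If we put $a_{j+1}=b$, then $O_{j+1}(\eta)=O_j(\eta)\cup O_j(\eta')$. Take $a_i=i$ for $i\le m$. Using (∗∗) and (∗) once for each row of $\Theta$ shows that $O_m(\eta)$ vanishes on $\Theta$ for every $\eta$.

The other rows are harder: (∗∗) applies only to rows up to $b$, while (c) concerns rows after $b$. The next two claims transfer signs from early rows to late ones.

*Stability.* Write $\bar S=\Theta\cup S$. Fix $a_1,\dots,a_j$ and $T\subseteq(a_j,R]$. Call $\eta$ *stable on $T$* if the following holds for every $S\subseteq T$ with $|S|<q$ and every $\bar S$-simplex $U\subseteq O_j(\eta)$: the vector $z(U,\bar S)$ has the same sign in any two rows of $T\setminus S$ that have no element of $S$ between them.

**Claim A.** *For each $M$ there is $M'$, depending only on $M,j,q$, such that every $M'$-subset of $(a_j,R]$ contains an $M$-subset on which a uniformly random $\eta$ is stable with probability at least $1-1/(4q)$.*

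Put $\varepsilon=1/(4q^22^M)$. Let $0\le l<q$ and $1\le i\le l+1$. For an $(l+2)$-set $W$, let $t,t'$ be its $i$-th and $(i+1)$-st elements, and let $S$ be the rest. Color $W$ red for $(l,i)$ if stability fails at $(S,t,t')$ with probability at least $\varepsilon$.

Suppose all $(l+2)$-subsets of a set $H$ are red for $(l,i)$. Let $S$ consist of the first $i-1$ and the last $l+1-i$ elements of $H$. The remaining elements form $|H|-l-1$ consecutive pairs. For each $\eta$ there are at most $2^{2^j}$ simplices, and by (c) each changes sign at fewer than $q$ of these pairs. Taking expectations gives

$$(|H|-l-1)\,\varepsilon\le q\,2^{2^j}.$$

So red sets have bounded size. Ramsey's theorem, applied to the finitely many colorings, gives an $M$-set with no red subset. A union bound over at most $q2^M$ pairs $(W,i)$ proves the claim.

**Claim B.** *Let $\eta$ be stable on $T$, and let $l<q$. If $U\subseteq O_j(\eta)$ is an $\bar S$-simplex for one $l$-set $S\subseteq T$, then it is one for all such sets. The sign of $z_t(U,\bar S)$, for $t\in T$ above all elements of $S$, depends on neither $S$ nor $t$.*

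We use induction on $l$. We prove in addition that, for such $U$, the determinant $\det(U;\bar W)$ has one sign over all $(l+1)$-sets $W\subseteq T$.

The first assertion is trivial for $l=0$. For $l>0$ it follows from (∗) and the claim for $l-1$.

By (2) and stability, the sign of $\det(U;\bar W)$ is unchanged when one element of $W$ moves without passing another. Such moves connect all $(l+1)$-subsets of $T$, which proves the additional assertion.

The assertion on $z_t$ is just stability when $l=0$. For $l>0$, the set $U$ contains a simplex $U'$ for an $(l-1)$-set. By induction, $\det(U';\bar S)$ has one sign over all $l$-sets $S$. Now (2) shows that the sign of $z_t$ is constant. This proves the claim.

*Adding rows.* For $l=0,\dots,q$ we choose $a_{m+l}$ and a set $T_l\subseteq(a_{m+l},R]$ with this property: with probability at least $1-l/(2q)$, the set $O_{m+l}(\eta)$ vanishes on $\bar S$ for every $l$-set $S\subseteq T_l$. We start with $T_0=(m,R]$.

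Given $T_l$, put $j=m+l$ and take $T\subseteq T_l$ from Claim A. Let $S_0$ be the first $l$ elements of $T$, and let $b$ be the next one. Set $a_{j+1}=b$, and let $T_{l+1}$ be the part of $T$ after $b$.

The string $\eta'$ is also uniform. So with probability at least $1-(l+1)/(2q)$, both $\eta$ and $\eta'$ are stable on $T$, and $O_j(\eta)$ contains an $\bar S_0$-simplex. By (∗∗), $O_j(\eta')$ contains one with the opposite sign in row $b$. By Claim B, these two sets are $\bar S$-simplices for every $l$-set $S\subseteq T$, with opposite signs in every later row of $T$. By (∗), their union vanishes on $\bar W$ for every $(l+1)$-set $W\subseteq T$. This completes the step.

The sizes in Claim A do not depend on the $a_i$. Hence a large enough $R=R(m,q)$ ensures $|T_q|\ge q$. With probability at least $1/2$, the set $O_{m+q}(\eta)$ then vanishes on $\Theta$ and on $q$ rows after $a_{m+q}$. This contradicts (c). □

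Lemmas 2 and 3 together give the counting theorem.

**Theorem 1.** *For all $m$ and $q$ there are constants $C$ and $R$ such that every $q$-tame family has at most $(2K)^{C\log^R(2w)}$ members.*

## 5 A Strongly Quasi-Polynomial Algorithm

### 5.1 Size of the Frontier

For an interval $I$ of columns, let $I^+$ be $I$ together with its adjacent columns.

**Lemma 4.** *Let $u$ be a nonzero function on the states of $I^+$. Suppose that at every state $s$ of $I$,*

$$u(s)=\sum_{s'}\ell(s,s')\,u(s'), \tag{3}$$

*where $\ell(s,\cdot)\ge0$ is supported on $s$ and its neighbors in $G$, is positive on every neighbor, and sums to less than one. Then the top row of $u$ does not alternate on $4h^2+2$ columns of $I$.*

*Proof.* A *domain* is a connected component of $\{u>0\}$ or of $\{u<0\}$. By (3), the maximum of $|u|$ on a domain is not attained in $I$. So every domain meets $I^+\setminus I$. There are thus at most $2h$ domains, and at most $h^2$ pairs consisting of a positive and a negative one.

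We first show that $u$ cannot be zero on a column of $I$ and on its adjacent columns. The weights $\ell$ from one column to the next form a tridiagonal matrix with positive diagonal. Since a square has at most one diagonal, entries $(i,i+1)$ and $(i+1,i)$ have product zero. The determinant is therefore the product of the diagonal entries, and the matrix is invertible. So (3) would propagate the zeros, column by column, to all of $I^+$.

We now define *junctions* of two kinds. If $u$ is zero at the top of a column of $I$, the maximal zero segment descending from that state is a junction. By the previous paragraph, one of its states has a nonzero neighbor. By (3), that state has neighbors of both signs. If instead a top-row edge within $I$ has endpoints of opposite strict signs, subdivide it and call the new vertex a junction.

The junctions are connected and disjoint, and each is adjacent to a positive and a negative domain. Add a vertex above the grid and join it to every junction. The graph stays planar. Three junctions adjacent to the same pair of domains would give a $K_{3,3}$ minor. Hence there are at most $2h^2$ junctions.

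Within $I$, the top row therefore has at most $2h^2$ zeros and at most $2h^2+1$ maximal runs of constant nonzero sign. An alternating sequence uses each run at most once, so its length is at most $4h^2+1$. □

**Theorem 2.** *For all $h,f,p$ there are constants $C$ and $c$ with the following property. In a planar Grid World of height $h$ and length $w$, with $f$ jumps and $k$ actions, the trade-off polytope of any $p$ criteria has at most*

$$(2k)^{C\log^c(2w)}$$

*vertices. This holds for every discount factor and in the expected average model.*

*Proof.* Let $c_1,\dots,c_p$ define the criteria. For each vertex choose $\lambda\in\mathbb R^p$ that exposes it. Under the reward $\sum_i\lambda_ic_i$, the deterministic policies attaining that vertex are strictly better than all other deterministic policies.

These finitely many strict inequalities survive three small changes. In the average model, replace averaging by a discount factor close to one; for each policy, the discounted occupation measure converges to the average one. Next, perturb the transitions so that $L(s'\mid s,a)>0$ for all neighbors $s,s'$ and all actions. Finally, add a small generic reward vector, so that for each chosen $\lambda$ the Bellman maximum is attained by a unique action at every state.

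Each vertex now gives an optimal policy and a value function $v$, and different vertices give different policies. Form a family with one member per vertex. Its parameter is $\theta=(\lambda,\nu_1^\top v,\dots,\nu_f^\top v)$, and its vector $y$ is the top row of $v$. Its word lists the policy column by column. Thus $m=p+f$ and $K=k^h$.

By (1), the Bellman equation reads

$$v(s)=\max_a\Big\{g_{s,a}(\theta)+\beta\sum_{s'}L(s'\mid s,a)\,v(s')\Big\}, \tag{4}$$

where each $g_{s,a}$ is an affine function common to all members. The members of an $I$-class use the same actions on $I$. So every convex combination of their pairs $(\theta,v)$ satisfies (4) on $I$, with the same unique maximizers.

Take such combinations $(\theta,v)$ and $(\theta,v')$ from distinct $I$-classes, with equal parameters, and put $u=v-v'$. Since the maximizers differ somewhere in $I$, the function $u$ is nonzero on $I^+$. If $a$ and $a'$ are the two maximizers at a state $s$ of $I$, then

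$$\beta\sum_{s'}L(s'\mid s,a')\,u(s')\le u(s)\le\beta\sum_{s'}L(s'\mid s,a)\,u(s').$$

A convex combination of the two rows of weights gives (3). By Lemma 4 the family is $(4h^2+2)$-tame, and Theorem 1 applies. □

### 5.2 Algorithm Description

We run the frontier walk twice. The first run finds the starting policy for the second, using an auxiliary risk as in [Zadorojniy *et al.*, 2009]. Let $r_\varepsilon=r+(\varepsilon,\varepsilon^2,\dots,\varepsilon^{nk})$, where $\varepsilon>0$ is a symbolic infinitesimal. Let $d_0(s,a)$ be $0$ for the first action and $1$ otherwise.

**Algorithm 1.** EMRDP without Monotonicity.

1. Run the frontier walk with risk $d_0$ and reward $-d+\varepsilon r_\varepsilon$, starting from the policy that always takes the first action.
2. Let $\pi_0$ be the visited policy with the largest such reward.
3. Run the frontier walk from $\pi_0$ with risk $d$ and reward $r_\varepsilon$.
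4. Return the policy visited in Line 3 with the largest unperturbed ratio $\mathfrak r/\mathfrak d^\omega$.

### 5.3 Correctness and Running Time

**Theorem 3.** *Fix $h$, $f$ and a rational $\omega\in(0,1]$. Under Assumptions 1–2, Algorithm 1 solves the EMRDP on planar Grid Worlds of height $h$ with $f$ jumps. It uses $(2k)^{O(\log^c(2w))}$ arithmetic operations on numbers of polynomial length, where $c$ depends only on $h$ and $f$.*

*Proof.* By irreducibility, the starting policy of Line 1 is the unique minimizer of the auxiliary risk. In both runs, for all small $\varepsilon$, the perturbation gives a unique optimum at each of the finitely many risk levels of deterministic policies. So Proposition 1 applies. In particular, $\pi_0$ has minimum risk and, subject to that, maximum perturbed reward.

Every visited policy gives a vertex of the perturbed frontier. Otherwise, mixing the occupation measures at the two ends of its edge would give a second optimum. Theorem 2 therefore bounds the length of both runs.

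Each step evaluates at most $nk$ policies by Gaussian elimination and compares polynomials in $\varepsilon$ lexicographically. Line 4 compares ratios after raising them to a fixed integer power.

By continuity, Line 3 visits a policy attaining each vertex of the unperturbed frontier. One of these is optimal by Proposition 1. □

Running the walk with both signs of the reward lists all vertices of the trade-off polygon. The same bound therefore covers the steady-state mean minus a positive multiple of the variance, which is a convex function of the first two moments of the reward.

## 6 Lower Bounds

Both constructions have height two, two actions and one jump. The process starts uniformly in the last column and moves one column left at every step. From the first column it jumps back to its starting distribution.

The occupation mass of each column is then independent of the policy. After dividing each column's payoffs by this mass, a criterion equals the expected total payoff of one pass. The results below thus hold for every fixed rational discount factor and in the average model. Straight moves always have positive probability, so Assumption 1 holds.

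### 6.1 The Bound Cannot Be Polynomial

**Theorem 4.** *There are planar Grid Worlds with $h=2$, $k=2$ and $f=1$ whose frontiers have $w^{\Omega(\log w)}$ vertices.*

*Proof.* For payoff $r+\lambda d$, let $z$ be the optimal remaining payoff at the top of a column minus that at the bottom. We compute $z$ from left to right, starting at zero.

Suppose that under action $a$ the top state earns $g_a$, moves straight with probability $p_a>0$, and moves diagonally otherwise. If the bottom state moves straight, the update is $z\mapsto\max_a(p_az+g_a)$. Exchanging the rows gives $z\mapsto\min_a(p_az-g_a)$. A column of straight moves can add any multiple of $\lambda$.

Up to a positive scale factor, we can therefore run any *program* whose steps add a multiple of $\lambda$ or apply an increasing two-piece linear map. An increasing piecewise linear map with at most $2M$ pieces is a composition of at most $2M$ such steps.

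Fix $M$. We construct sets $\Lambda_j$ of size $M^j$, numbers $\delta_j>0$, and programs $F_{j,c}$ for $|c|\le\delta_j$. The program $F_{j,c}$ sends $z$ to $z+cX$ whenever $X\in\Lambda_j$, $|\lambda-X|\le\delta_j$ and $|z|\le\delta_j$. Start with $\Lambda_0=\{0\}$, $\delta_0=1$ and the empty program.

Put $\tau=\delta_j/(2M)$ and $\Lambda_{j+1}=\{X+i\tau:X\in\Lambda_j,\ 0\le i<M\}$. Choose $\varepsilon$ small relative to $\delta_j$, and then $\delta_{j+1}$ small relative to $\varepsilon\tau$. For $|c|\le\delta_{j+1}$ there is an increasing map $\varphi$, with at most $2M$ pieces, that satisfies $\varphi(y)=y+ci\tau$ when $|y-i\varepsilon\tau|\le\varepsilon\tau/4$.

Let $F_{j+1,c}$ run $F_{j,-\varepsilon}$, add $\varepsilon\lambda$, apply $\varphi$, subtract $\varepsilon\lambda$, and run $F_{j,\varepsilon+c}$. For $\lambda$ near $X+i\tau$, the input to $\varphi$ is $z+\varepsilon(\lambda-X)$, which is near $i\varepsilon\tau$. The output is therefore $z+c(X+i\tau)$, as required.

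The program $F_{j,c}$ has $O(2^jM)$ steps. For $c\ne0$ its output has at least $M^j$ linear pieces in $\lambda$. The two values in the last column are convex in $\lambda$, so every breakpoint of their difference is a breakpoint of their average. The pieces of that average correspond to frontier vertices. Taking $M=2^j$ gives $2^{j^2}$ vertices with $w=O(4^j)$. □

### 6.2 Planarity Cannot Be Dropped

**Theorem 5.** *Fix a rational $\omega\in(0,1)$, and allow both diagonals in each square. For $h=2$, $k=2$ and $f=1$, under Assumptions 1–2, it is NP-hard to decide whether the optimal ratio exceeds $1$. The frontier can have $2^{\Omega(w)}$ vertices.*

*Proof.* We reduce from Partition: given positive integers $a_1,\dots,a_N$, decide whether $\sum_j\xi_ja_j=0$ for some signs $\xi_j$. Put $\varepsilon_j=100^{-j}$ and $\kappa=\varepsilon_{N+1}/\sum_ja_j$.

A *gadget* has parameters $e_j\in[10\varepsilon_{j+1},11\varepsilon_{j+1}]$ and states $(j,s)$, where $0\le j\le N$ and $s=\pm1$. Its costs are polynomials in $\lambda$. State $(0,s)$ costs $(\lambda-s\varepsilon_1)^2$. For $j\ge1$, action $\xi=\pm1$ at $(j,s)$ costs $-(1-\mu^2)\varepsilon_j^2$ and moves to $(j-1,\pm1)$ with probability $(1\pm\mu)/2$, where

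$$\mu=(\xi e_j+s\varepsilon_{j+1})/\varepsilon_j.$$

The gadget is entered uniformly at level $N$, at an extra cost of $-\varepsilon_{N+1}^2$.

Fix a deterministic policy, and let $Q_{j,s}$ be the expected cost from $(j,s)$ through level $0$. Call the policy *consistent up to $j$* if both states of each level $1\le i\le j$ take the same action $\xi_i$. We claim that in this case

$$Q_{j,s}=(\lambda-X_j-s\varepsilon_{j+1})^2,\qquad X_j=\sum_{i\le j}\xi_ie_i.$$

We also claim that otherwise every mixture of $Q_{j,1}$ and $Q_{j,-1}$ with weights in $[1/4,3/4]$ is at least $2\varepsilon_{j+1}^2$, for all $\lambda$.

Both claims follow by induction. If the policy is consistent up to $j-1$, the cost at $(j,s)$ cancels the variance of the move and leaves $(\lambda-X_{j-1}-\mu\varepsilon_j)^2$. If the two actions at level $j$ differ, the two centers are at least $18\varepsilon_{j+1}$ apart, which gives the lower bound. If consistency failed earlier, then $Q_{j,s}\ge2\varepsilon_j^2-\varepsilon_j^2\ge2\varepsilon_{j+1}^2$.

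A gadget thus costs $(\lambda-X_N)^2$ under a consistent policy, and at least $\varepsilon_{N+1}^2\ge\kappa^2$ under any other.

Place two gadgets in a row, with $e_j=10\varepsilon_{j+1}$ and $e'_j=10\varepsilon_{j+1}+\kappa a_j$. Consider consistent policies with signs $\xi$ and $\xi'$. If $\xi\ne\xi'$, then $\sum_j(\xi_j-\xi'_j)e_j$ is a nonzero multiple of $20\varepsilon_{N+1}$, so $|X_N-X'_N|\ge19\varepsilon_{N+1}$. If $\xi=\xi'$, then $|X_N-X'_N|=\kappa|\sum_j\xi_ja_j|$.

Write half the total cost as $\lambda^2-2\lambda\,\mathfrak x(\pi)+\mathfrak y(\pi)$. Then $\mathfrak x$ and $\mathfrak y$ are criteria of absolute value at most one, and the minimum over $\lambda$ is $\mathfrak y-\mathfrak x^2$. In a yes-instance, some policy has $\mathfrak y-\mathfrak x^2=0$. In a no-instance, every deterministic policy has $\mathfrak y-\mathfrak x^2\ge\kappa^2/4$.

Put $\gamma=\kappa^2/100$ and $\sigma=\omega(1-\omega)\gamma^2/2$, and define

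$$\mathfrak d=1+\gamma\,\mathfrak x,\qquad \mathfrak r=1+\omega\gamma\,\mathfrak x-\sigma\,(\mathfrak y-\kappa^2/8).$$

Both are positive, and all data have polynomial length. By Taylor's theorem,

$$\mathfrak r-\mathfrak d^\omega=\sigma\,(\mathfrak x^2-\mathfrak y+\kappa^2/8+E),\qquad |E|\le2\gamma<\kappa^2/8.$$

By Proposition 1 it suffices to consider deterministic policies. The optimal ratio therefore exceeds $1$ exactly in yes-instances.

Finally, take two identical gadgets. All deterministic policies have $\mathfrak y\ge\mathfrak x^2$, and the consistent ones with $\xi=\xi'$ give $2^N$ distinct points with equality. These are frontier vertices, and $w=2N+2$. □

## 7 Summary

On planar Grid Worlds of fixed height with a fixed number of jumps, the reward–risk frontier has quasi-polynomial size without any monotonicity of risk. Under irreducibility and positiveness, this gives an exact strongly quasi-polynomial algorithm. At height two, the frontier can be superpolynomial, and crossing moves make the problem NP-hard for rational $\omega\in(0,1)$.

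The exponent $c$ comes from iterated Ramsey numbers, so our bound separates complexity regimes and does not predict practical running times. Determining how $c$ must grow with the height remains open.
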